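# Nearly Additive Regression Estimation of Finite Population Totals under Two-Stage Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A single set of survey weights makes estimated totals add up across study variables, but it can be inefficient when the auxiliary information is rich. We determine how much additivity must be given up to recover efficiency, defined as mean square equivalence to the oracle difference estimator. The setting is two-stage sampling with fixed sample sizes, a conditional Sen–Yates–Grundy condition at stage one, and bounded regression functions and error variances. With $m$ sampled clusters and $K$ candidate regression functions, where $\log K=o(m)$, we construct an exactly design-unbiased estimator that is efficient over their convex hull. For every pair of study variables, its root mean square failure of additivity is $O(1/\log(m/\log K))$, on the scale of the Horvitz–Thompson standard error. This order cannot be improved in the worst case. Moreover, no scale-equivariant estimator with additivity defect $o(1/\log m)$ is asymptotically closer to the oracle than the best weights, uniformly over any given family of regression functions. When the first-stage sampling fraction is bounded away from zero, efficiency and a vanishing defect are compatible if and only if the family has metric entropy $o(m)$.

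**Keywords:** Multipurpose weighting, model-assisted estimation, lasso, quasi-linear map, cluster sampling.

## 1 Introduction

Most surveys estimate the totals of many study variables, and users expect these estimates to agree with one another. An estimate of total erosion, for instance, should equal the estimate for wind erosion plus the estimate for water erosion. The customary way to guarantee this is to apply one set of weights to every variable (Särndal, 2007). The guarantee then extends to variables that a user defines after the survey is released.

Common weights must be built from a working model that suits all variables at once. This led Kim, Breidt and Opsomer (2009) to a nonparametric model for cluster totals in two-stage sampling. Extending Breidt and Opsomer (2000), they showed for a scalar auxiliary variable that local polynomial weights give the same asymptotic mean squared error as a difference estimator.

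With many auxiliary variables, attention has moved to methods that adapt to each study variable, such as neural networks (Montanari and Ranalli, 2005), the lasso (McConville *et al.*, 2017) and random forests (Dagdoug, Goga and Haziza, 2023). More recently, An *et al.* (2026) obtained exact unbiasedness and oracle equivalence for general cross-fitted learners, and Sinai *et al.* (2026) developed inference with fitted models under strongly Rayleigh designs. These efficiency results concern one study variable at a time. Model calibration (Wu and Sitter, 2001) turns fitted models into weights, but only for variables chosen in advance.

There thus appears to be a choice between estimates that add up and estimates that adapt. In this paper, we treat additivity as a quantity and find the rate at which it can be exchanged for efficiency. Under the assumptions in Appendix A, the results are as follows.

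1. Averaging a lasso fit over the logarithm of its penalty makes it nearly additive. The resulting estimator is efficient for $K=e^{o(m)}$ candidate regression functions, and its additivity defect is $O(1/\log(m/\log K))$ for all study variables, whether or not they follow the model (Theorem 1).
2. For any family of regression functions, a defect $\delta$ reduces the normalized distance to the oracle by at most $O(\delta\log m+1/m)$, relative to the best weights (Theorem 2). Hence, if weights stay inefficient and $\log K\le m^{1-\gamma}$ for some $\gamma>0$, the smallest defect of an efficient estimator has exact order $1/\log m$ (Corollary 1). For larger $K$, the bound of Theorem 1 remains sharp in the worst case (Theorem 3).
3. When the sampling fraction is bounded away from zero, an efficient estimator with vanishing defect exists exactly when the family has metric entropy $o(m)$ (Theorem 4).

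To our knowledge, this trade-off has not been studied before. Two of the ideas come from Banach space theory, where nearly additive maps that are far from linear were constructed by Enflo, Lindenstrauss and Pisier (1975) and Kalton and Peck (1979). Our Lemma 3 is a finite-dimensional version of the real interpolation construction of Jawerth, Rochberg and Weiss (1986), which builds on Lions and Peetre (1964). Our Lemma 4 is the doubling argument of Enflo *et al.* (1975), and its use in Theorem 2 follows the pattern of the extension theorem of Maurey (1974).

Section 1.1 gives the framework, and Section 1.2 defines the estimator. Section 2 states the main results, and Section 3 applies them to an example in which weights fail. Assumptions and proofs are in the appendices.

### 1.1 Two-stage design, additivity and efficiency

A finite population $U$ is divided into clusters $U_i$, $i\in C=\{1,\dots,M\}$, with auxiliary information known for every cluster. Stage one selects a sample $s$ of $m$ clusters, with indicators $I_i$ and inclusion probabilities $\pi_i$. Put $Z_i=I_i-\pi_i$. Stage two selects $s_i\subset U_i$ of size $n_i$, with inclusion probabilities $\pi_{k|i}$.

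For a study variable $y\in\mathbb R^U$, let $t_i$ be the $i$th cluster total and $t_y=\sum_it_i$. Let $\hat t_i=\sum_{k\in s_i}y_k/\pi_{k|i}$, with second-stage variance $V_i$, and write $\hat a_i=\hat t_i/\pi_i$. The Horvitz–Thompson (HT) estimator is $\hat t_y=\sum_iI_i\hat a_i$.

We express a regression function $\mu_i=\mu(x_i)$ for the cluster totals on the same expanded scale, as $f_i=\mu_i/\pi_i$. The corresponding difference estimator is

$$
t_y^*(f)=\sum_{i\in s}\frac{\hat t_i-\mu_i}{\pi_i}+\sum_{i\in C}\mu_i=\hat t_y-Z\cdot f. \tag{1}
$$

For $f,g\in\mathbb R^C$ and a random variable $X$, define

$$
\langle f,g\rangle=\frac1m\sum_{i\in C}\pi_if_ig_i,\qquad |f|^2=\langle f,f\rangle,\qquad \|X\|^2=\frac1mE[X^2].
$$

Expectations are over everything that is random. The usual coordinate norms are written $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The first-stage design enters through the self-adjoint operator $D$ given by

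$$
(Df)_i=\frac1{\pi_i}\sum_{j\in C}\operatorname{Cov}(I_i,I_j)f_j,\qquad |f|_D^2=\langle f,Df\rangle=\|Z\cdot f\|^2 .
$$

The size of a study variable is the seminorm

$$
S(y)=\Big\{\frac1m\sum_{i\in C}\frac{t_i^2+V_i}{\pi_i}\Big\}^{1/2}.
$$

Thus $mS(y)^2$ is the HT variance under Poisson sampling of clusters, without the first-stage finite population correction.

A *procedure* $T$ assigns an estimator $T(y)$ of finite variance to every $y\in\mathbb R^U$. It is a measurable function of the sample, the sampled values of $y$, and possibly an independent randomization. It may use the auxiliary information in any way. We require scale equivariance, $T(cy)=cT(y)$ for all real $c$. The *additivity defect* $\delta(T)$ is the smallest $\delta\in[0,\infty]$ such that

$$
\|T(y+z)-T(y)-T(z)\|\le\delta\,\{S(y)+S(z)\}\qquad\text{for all fixed }y,z\in\mathbb R^U. \tag{2}
$$

This is a purely design-based quantity. It is zero exactly for weighting estimators. Indeed, if $\delta(T)=0$, then $T(y)=\sum_kw_ky_k$ almost surely, where $w_k$ is the estimate for the indicator of element $k$. This weight vanishes when $k$ is not sampled, because $T(0)=0$.

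Efficiency is judged over a nonempty family $\mathcal F\subset[-1,1]^C$ of regression functions. The *regret* of $T$ is

$$
R(T,\mathcal F)=\sup\|T(y)-t_y^*(f)\|, \tag{3}
$$

where the supremum is over $f\in\mathcal F$ and all superpopulation models $\xi$ with regression function $f$ that satisfy A3. In asymptotic statements $m\to\infty$, and the population, design and family may change with $m$. We call $T$ *efficient* if $R(T,\mathcal F)\to0$.

The anticipated variance of the oracle $t_y^*(f)$ is

$$
\sum_{i\in C}(\pi_i^{-1}-1)\operatorname{Var}_\xi(t_i)+\sum_{i\in C}E_\xi[V_i]/\pi_i ,
$$

which is the two-stage form of the bound of Godambe and Joshi (1965). For design-unbiased $T$, and in the models used for our lower bounds, $m\|T(y)-t_y^*(f)\|^2$ is exactly the excess over this bound (Section B.3).

Our object of study is the best regret available at a given defect,

$$
R_\delta(\mathcal F)=\inf\{R(T,\mathcal F):\delta(T)\le\delta\}.
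$$

In particular, $R_0(\mathcal F)$ is the regret of the best set of weights.

### 1.2 Path-Averaged Regression Estimator

Let $f^1,\dots,f^K\in[-1,1]^C$ be candidate functions computed from the auxiliary information. They might be covariates, interactions or small regression trees, and they may be arbitrarily collinear. Suppose that $K\ge3$ and $\rho=(\log K)/m\le1/4$. Set

$$
\varepsilon=\rho^{1/2},\qquad\lambda_0=\varepsilon^{1/2},\qquad\lambda_1=\varepsilon^{1/4},\qquad L=\log(\lambda_1/\lambda_0)=\tfrac18\log(1/\rho).
$$

For $\tau\in(0,1]$, let $A=\tau\,\mathrm{Id}+(1-\tau)D$ and $|g|_A^2=\langle g,Ag\rangle$. The basic choice $\tau=1$ gives least squares. Small $\tau$ targets the design variance, in the spirit of Montanari (1998) and Sinai *et al.* (2026), and is needed only for Theorem 4.

Let $\Gamma=[\langle f^l,Af^{l'}\rangle]$, a known $K\times K$ matrix. For $b\in\mathbb R^K$ and $\lambda>0$, let $\theta_\lambda(b)$ attain

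$$
\Phi_\lambda(b)=\max_{\theta\in\mathbb R^K}\big\{2\theta\cdot b-\theta'\Gamma\theta-\lambda\|\theta\|_1^2\big\}, \tag{4}
$$

and put $g_\lambda(b)=\sum_l\theta_{\lambda,l}(b)f^l$. This is a lasso fit, with the penalty squared for scale equivariance. The *path-averaged fit* is

$$
\bar g(b)=\frac1L\int_{\lambda_0}^{\lambda_1}g_\lambda(b)\,\frac{d\lambda}{\lambda}. \tag{5}
$$

A single small penalty would not suffice. Suppose that $\Gamma$ is the identity, $\lambda=1/r$, and $b$ is the indicator of $r$ coordinates. Then $\theta_\lambda(b)=b/2$, whereas the sum of two such vectors with disjoint supports is multiplied by $1/3$. This discrepancy does not decrease with $\lambda$.

To estimate $b$, put each cluster of $C$ into a training set $P$ independently with probability $\varepsilon$, using the same $P$ for all study variables. Let

$$
\hat b_l(y)=\frac1{\varepsilon m}\sum_{i\in s\cap P}\hat a_i\,(Af^l)_i,\qquad p_i=E\big[I_i\mid P,(I_j)_{j\in P}\big].
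$$

Under stratified simple random sampling, $p_i$ for $i\notin P$ is the sampled fraction of the part of its stratum outside $P$. The proposed estimator is

$$
\tilde T(y)=\hat t_y-W\big(\bar g(\hat b(y))\big),\qquad W(g)=\sum_{i:\,p_i\le2\pi_i}(I_i-p_i)g_i . \tag{6}
$$

Conditioning on a training part to remove design bias is a known device (Sanguiao Sande and Zhang, 2021; An *et al.*, 2026).

## 2 Properties

Throughout, $c$ denotes a positive absolute constant whose value may change from line to line.

### 2.1 Near Additivity and Efficiency

Let $\mathcal H=\{\sum_l\theta_lf^l:\|\theta\|_1\le1\}$ be the absolute convex hull of the candidates.

**Theorem 1** *In two-stage sampling under A1–A3, with $K\ge3$ and $\rho=(\log K)/m\le1/4$, the estimator (6) is a procedure with the following properties.*

*(a) It is design-unbiased for $t_y$, for every $y$.*

*(b) For any number $q$ of fixed study variables,*

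$$
\Big\|\tilde T\Big(\sum_{j=1}^qy^j\Big)-\sum_{j=1}^q\tilde T(y^j)\Big\|\le\frac{c}{\sqrt\tau\,\log(1/\rho)}\sum_{j=1}^qS(y^j).
$$

*In particular, $\delta(\tilde T)\le c\tau^{-1/2}/\log(m/\log K)$.*

*(c) For every fixed $y$, with population-level fit $g^*=\bar g(E\hat b(y))$,*

$$
\|\tilde T(y)-t_y^*(g^*)\|\le c\tau^{-1/2}\rho^{1/16}S(y).
$$

*(d) For every $\mathcal F\subset[-1,1]^C$,*

$$
R(\tilde T,\mathcal F)\le\sqrt2\,\sup_{f\in\mathcal F}\inf_{g\in\mathcal H}|f-g|_A+c\tau^{-1/2}\rho^{1/16}.
$$

Parts (a)–(c) involve no model and no bound on $y$. There is also no condition on the sampling fraction or the cluster sizes. By Jensen's inequality, all four parts remain true if $\tilde T$ is averaged over $P$, which removes the extra randomization.

### 2.2 The Logarithmic Trade-Off

The defect in Theorem 1 decreases slowly. The next result shows that a faster decrease forfeits the entire advantage over weights. It applies to biased as well as unbiased procedures, and it does not use the dependence condition A2.

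**Theorem 2** *In two-stage sampling under A1 and A3, for every $\mathcal F\subset[-1,1]^C$ and every $\delta\ge0$,*

$$
R_\delta(\mathcal F)\ge R_0(\mathcal F)-20\,\delta\log_2m-\frac5m .
$$

Together, Theorems 1 and 2 show that the trade-off is governed by the product $\delta\log m$.

**Corollary 1** *Assume A1–A3 and fix $\gamma\in(0,1)$. Suppose that $\sup_{f\in\mathcal F}\inf_{g\in\mathcal H}|f-g|\to0$ for some set of $K\ge3$ candidates with $\log K\le m^{1-\gamma}$. Then, uniformly in $\delta\ge0$,*

$$
R_0(\mathcal F)-20\,\delta\log_2m-o(1)\ \le\ R_\delta(\mathcal F)\ \le\ (1-c\gamma\,\delta\log m)_+\,R_0(\mathcal F)+o(1).
$$

*There is an efficient, design-unbiased procedure with defect $O(1/\log m)$. If $\liminf R_0(\mathcal F)>0$, then every efficient procedure satisfies $\liminf\delta(T)\log m>0$.*

The order $1/\log m$ is therefore the same for every family in this range on which weights stay inefficient. As $\log K$ approaches $m$, the bound in Theorem 1(b) becomes larger than $1/\log m$. This deterioration is also unavoidable in the worst case.

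**Theorem 3** *Assume A1 and A3, with simple random sampling of $m=M/2$ clusters, where $M\ge128$ is a power of two. For every integer $K\ge2M$ with $\log K\le m/4$, there is a family $\mathcal F$ of at most $K$ functions with values $\pm1$ such that every procedure satisfies*

$$
R(T,\mathcal F)+6\,\delta(T)\log_2\frac m{\log K}\ge\frac1{10}.
$$

### 2.3 Asymptotic Additivity

We next identify the families for which efficiency is compatible with a defect that tends to zero at any rate. Define the entropy numbers of $\mathcal F$ in the design seminorm by

$$
e_k(\mathcal F)=\inf_{\mathcal F_0\subset\mathcal F,\ \#\mathcal F_0\le2^k}\ \sup_{f\in\mathcal F}\ \min_{g\in\mathcal F_0}|f-g|_D .
$$

This seminorm ignores variation that the design already removes, such as stratum effects.

**Theorem 4** *In two-stage sampling under A1–A3, suppose that $M=O(m)$. The following are equivalent.*

*(i) There is an efficient procedure with $\delta(T)\to0$.*

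*(ii) There is an efficient, exactly design-unbiased procedure with $\delta(T)\to0$.*

*(iii) $e_k(\mathcal F)\to0$ for some sequence $k=o(m)$.*

*The implication from (iii) to (ii) does not require $M=O(m)$.*

## 3 Example: Many Binary Attributes

Suppose that the frame records $K\ge m$ binary attributes of each cluster, coded as $f^l_i=\pm1$, and that these are balanced and mutually orthogonal over $C$. They could be the two-factor interactions of about $\sqrt{2m}$ factors in a factorial population. Let $\mathcal F=\mathcal H$, so that different study variables may depend on different attributes. Clusters are drawn by simple random sampling with $m\le M/2$.

Linear methods are known to do poorly on classes of this shape in Gaussian estimation (Donoho, Liu and MacGibbon, 1990). The following auxiliary bound confirms this for survey weights.

**Proposition 1** *Under A1–A3, if $\mathcal F$ contains orthonormal functions $f^1,\dots,f^K$, then*

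$$
R_0(\mathcal F)\ge\frac{\min_l|Df^l|}{4+(2m/K)^{1/2}}.
$$

In the example, $|Df^l|=(M-m)/(M-1)\ge1/2$, so $R_0(\mathcal F)\ge1/11$. No set of weights is efficient, whatever smoother or calibration method produces it. If $\log K\le m^{1-\gamma}$, however, the estimator (6) with $\tau=1$ is efficient and has defect $O(1/\log m)$. By Corollary 1, no efficient procedure has a defect of smaller order.

These results concern orders of magnitude. We have not optimized the constants or the exponent $1/16$, and we make no claim about performance at moderate sample sizes. When the entropy is $m^{1-o(1)}$, we have determined the optimal defect in the worst case only.

## A Appendix: Assumptions

- **A1** *Two-stage design: the sample sizes $m\ge2$ and $n_i\ge1$ are fixed, and all $\pi_i$ and $\pi_{k|i}$ are positive. The second stage is invariant and independent, so $s,s_1,\dots,s_M$ can be regarded as drawn independently in advance.*

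- **A2** *Conditional Sen–Yates–Grundy condition: for all $B\subset C$ and $i\ne j$,*
$$\operatorname{Cov}\big(I_i,I_j\mid(I_l)_{l\in B}\big)\le0 .$$

- **A3** *Models with regression function $f\in[-1,1]^C$: the blocks $(y_k)_{k\in U_i}$ are independent of one another, of the samples and of any randomization. Jointly over the model and stage two, $E[\hat a_i]=f_i$ and $\operatorname{Var}(\hat a_i)\le1$.*

A2 holds for strongly Rayleigh designs (Borcea, Brändén and Liggett, 2009). These include simple random, conditional Poisson and Sampford sampling (Brändén and Jonasson, 2012), and their stratified versions. By scale equivariance, the value 1 in the bounds of A3 only fixes the unit of measurement.

## B Appendix: Proofs

### B.1 Design Lemmas

Condition on any set of first-stage indicators, and let $q_i$ and $c_{ij}$ be the conditional means and covariances of the $I_i$. Fixed size gives $\sum_jc_{ij}=0$. Hence, under A2,

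$$
\sum_j|c_{ij}|=2c_{ii}\le2q_i,\qquad\sum_{i,j}c_{ij}h_ih_j\le2\sum_iq_ih_i^2 . \tag{7}
$$

It follows that $0\preceq D\preceq2\,\mathrm{Id}$, that $\tau\,\mathrm{Id}\preceq A\preceq2\,\mathrm{Id}$, that $D\preceq2A$, and that $\|Af^l\|_\infty\le2$.

We use Nemirovski's inequality for martingale differences $X_t\in\mathbb R^K$, $K\ge3$:

$$
E\Big\|\sum_tX_t\Big\|_\infty^2\le2\mathrm e\log K\sum_tE\|X_t\|_\infty^2 . \tag{8}
$$

It follows by iterating $\|x+v\|_r^2\le\|x\|_r^2+v\cdot\nabla\|x\|_r^2+(r-1)\|v\|_r^2$, valid for $r\ge2$, with $r=2\log K$ (Dümbgen *et al.*, 2010).

The next proof reveals the sample one cluster at a time. Related martingales appear in Pemantle and Peres (2014) and Chauvet and Gerber (2020).

**Lemma 1** *Under A1 and A2, for fixed $g\in\mathbb R^C$ and $v_i\in\mathbb R^K$,*

$$
E|p_i-\pi_i|\le4\varepsilon\pi_i,\qquad\|(p-\pi)\cdot g\|^2\le8\varepsilon|g|^2,\qquad E\Big\|\sum_iZ_iv_i\Big\|_\infty^2\le c\log K\sum_i\pi_i\|v_i\|_\infty^2 .
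$$

*Proof.* Order $C$ uniformly at random, independently of $s$. Let $p^t$ and $c_{ij}$ be the conditional mean vector and covariances of $I$ given the first $t$ labels and their indicators. Then $p^t$ is a martingale from $p^0=\pi$ to $p^M=I$. If the next label is $j$, its increment is

$$
\Delta_i=p_i^{t+1}-p_i^t=(I_j-p_j^t)\,c_{ij}/c_{jj},
$$

read as zero when $c_{jj}=0$. By (7), $\sum_i|\Delta_i|\le2$.

Given the past and $j$, the mean of $|\Delta_i|$ is $2|c_{ij}|$. Averaging over the $M-t$ possible labels gives $4c_{ii}/(M-t)$. Also $c_{ii}\le p_i^t1\{i\text{ is unrevealed}\}$, which has mean $\pi_i(M-t)/M$. Thus $E|\Delta_i|\le4\pi_i/M$. By Cauchy–Schwarz,

$$
E\Big\|\sum_i\Delta_iv_i\Big\|_\infty^2\le2\sum_iE|\Delta_i|\,\|v_i\|_\infty^2\le\frac8M\sum_i\pi_i\|v_i\|_\infty^2 ,
$$

and the same holds for scalar $v_i$. Summing all $M$ steps in (8) proves the third claim.

For the other two claims, realize $P$ as the first $\nu$ labels, with $\nu$ an independent Binomial$(M,\varepsilon)$ variable. Then $p=p^\nu$. Given $\nu$, sum the bounds over $t<\nu$, using orthogonality of the increments for the second claim. Finally use $E\nu=\varepsilon M$. ∎

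Let $\mathcal G$ be generated by $P$, $(I_j)_{j\in P}$, the study variables and $s_1,\dots,s_M$. Then $\hat b(y)$ is $\mathcal G$-measurable. The conditional law of $I$ given $\mathcal G$ is its law given $P$ and $(I_j)_{j\in P}$.

**Lemma 2** *Assume A1 and A2.*

*(a) If $\hat g$ is $\mathcal G$-measurable, then $E[W(\hat g)\mid\mathcal G]=0$ and $\|W(\hat g)\|^2\le4E|\hat g|^2$.*

*(b) If $g$ is fixed, then $\|W(g)-Z\cdot g\|^2\le16\varepsilon|g|^2$.*

*(c) Let $y$ be fixed or follow A3. Put $\alpha_i=E\hat a_i$ and $S^2=m^{-1}\sum_i\pi_iE\hat a_i^2$. Then $b=E\hat b(y)$ has entries $\langle\alpha,Af^l\rangle$, and $E\|\hat b(y)-b\|_\infty^2\le c\varepsilon S^2$.*

*Proof.* (a) The conditional mean of $I_i$ is $p_i$. By (7), the conditional variance of $W(\hat g)$ is at most $2\sum_{i:p_i\le2\pi_i}p_i\hat g_i^2\le4m|\hat g|^2$.

(b) We have

$$
Z\cdot g-W(g)=(p-\pi)\cdot g+\sum_{i:p_i>2\pi_i}(I_i-p_i)g_i,
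$$

and the two terms are orthogonal. Moreover,

$$
E[p_i1\{p_i>2\pi_i\}]\le2E(p_i-\pi_i)_+=E|p_i-\pi_i|\le4\varepsilon\pi_i .
$$

By Lemma 1 and (7), each term has squared norm at most $8\varepsilon|g|^2$.

(c) Let $J_i=1\{i\in P\}$ and $v_i=((Af^l)_i)_{l\le K}$, so that $\|v_i\|_\infty\le2$. The formula for $b$ follows from independence of $I_i$, $J_i$ and $\hat a_i$. Next,

$$
m(\hat b-b)=\sum_iI_i(J_i\hat a_i/\varepsilon-\alpha_i)v_i+\sum_iZ_i\alpha_iv_i .
$$

Given $s$, the first sum has independent centered terms, and $E(J_i\hat a_i/\varepsilon-\alpha_i)^2\le E\hat a_i^2/\varepsilon$. Apply (8) to the first sum and Lemma 1 to the second. This gives $E\|\hat b-b\|_\infty^2\le cS^2\log K/(\varepsilon m)=c\varepsilon S^2$. ∎

### B.2 Path Averaging and Proof of Theorem 1

Write $\theta=\theta_\lambda(b)$. Optimality in (4) says that $b-\Gamma\theta$ is a subgradient of $\lambda\|\cdot\|_1^2/2$ at $\theta$. In particular, $\theta\cdot(b-\Gamma\theta)=\lambda\|\theta\|_1^2$, and

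$$
\|b-\Gamma\theta\|_\infty\le\lambda\|\theta\|_1,\qquad\Phi_\lambda(b)=|g_\lambda(b)|_A^2+\lambda\|\theta\|_1^2 . \tag{9}
$$

Monotonicity of subgradients, followed by (9), gives

$$
\begin{aligned}
|g_\lambda(b)-g_\lambda(\tilde b)|_A^2&\le\{\theta_\lambda(b)-\theta_\lambda(\tilde b)\}\cdot(b-\tilde b)\\
&\le\lambda^{-1/2}\{\Phi_\lambda(b)^{1/2}+\Phi_\lambda(\tilde b)^{1/2}\}\,\|b-\tilde b\|_\infty .
\end{aligned}\tag{10}
$$

By (9) and (10), $g_\lambda(b)$ and $\|\theta_\lambda(b)\|_1$ do not depend on the choice of maximizer. Since maximizers are locally bounded, both are continuous in $(\lambda,b)$. Also $g_\lambda(tb)=tg_\lambda(b)$ for real $t$. Hence $\tilde T$ is a procedure.

**Lemma 3** *If $b^0+\dots+b^q=0$, then*

$$
\Big|\sum_{j}\bar g(b^j)\Big|_A\le\frac2L\sum_j\Phi_{\lambda_0}(b^j)^{1/2}.
$$

*Proof.* For $\lambda<\tilde\lambda$, inserting $\theta_{\tilde\lambda}(b)$ in (4) shows that

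$$
\Phi_\lambda(b)\ge\Phi_{\tilde\lambda}(b)+(\tilde\lambda-\lambda)\|\theta_{\tilde\lambda}(b)\|_1^2 .
$$

Taking Riemann sums and using $\Phi_{\lambda_1}\ge0$,

$$
\int_{\lambda_0}^{\lambda_1}\|\theta_\lambda(b)\|_1^2\,d\lambda\le\Phi_{\lambda_0}(b). \tag{11}
$$

Put

$$
\eta_\lambda=\sum_j\theta_\lambda(b^j),\qquad h_\lambda=\sum_jg_\lambda(b^j),\qquad\beta_\lambda=\sqrt\lambda\sum_j\|\theta_\lambda(b^j)\|_1 .
$$

Clearly $\|\eta_\lambda\|_1\le\beta_\lambda/\sqrt\lambda$. Because the $b^j$ sum to zero, (9) also gives $\|\Gamma\eta_\lambda\|_\infty\le\sqrt\lambda\,\beta_\lambda$. For $\lambda\le\tilde\lambda$, therefore,

$$
|\langle h_{\tilde\lambda},Ah_\lambda\rangle|=|\eta_{\tilde\lambda}\cdot\Gamma\eta_\lambda|\le\beta_\lambda\beta_{\tilde\lambda}\,(\lambda/\tilde\lambda)^{1/2}.
$$

Thus the failures of additivity at well-separated penalties are nearly orthogonal. In the variable $u=\log\lambda$, the last factor is the kernel $\exp(-|u-\tilde u|/2)$, whose integral over the line is 4. Using $2\beta_\lambda\beta_{\tilde\lambda}\le\beta_\lambda^2+\beta_{\tilde\lambda}^2$, we obtain

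$$
\Big|\int_{\lambda_0}^{\lambda_1}h_\lambda\frac{d\lambda}\lambda\Big|_A^2\le4\int_{\lambda_0}^{\lambda_1}\beta_\lambda^2\frac{d\lambda}\lambda\le4\Big\{\sum_j\Phi_{\lambda_0}(b^j)^{1/2}\Big\}^2 .
$$

The last step is Minkowski's inequality together with (11). ∎

*Proof of Theorem 1.* Part (a) follows from Lemma 2(a).

For the remaining parts, use the notation of Lemma 2(c). Note that $|\alpha|\le S$, that $S=S(y)$ for fixed $y$, and that $S^2\le2$ under A3. With $g=\sum_l\theta_lf^l$, the objective in (4) at $\hat b$ equals

$$
|\alpha|_A^2-|\alpha-g|_A^2+2\theta\cdot(\hat b-b)-\lambda\|\theta\|_1^2 . \tag{12}
$$

The last two terms sum to at most $\|\hat b-b\|_\infty^2/\lambda$. Since $\lambda_0\ge\varepsilon$, Lemma 2(c) gives, for $\lambda\ge\lambda_0$,

$$
\Phi_\lambda(b)\le2S^2,\qquad E\,\Phi_\lambda(\hat b)\le cS^2 . \tag{13}
$$

For (b), put $y^0=-\sum_{j\ge1}y^j$. Since $\hat t_y$ and $W$ are linear and $\bar g$ is odd, the difference in (b) equals $W(\sum_{j=0}^q\bar g(\hat b(y^j)))$. The vectors $\hat b(y^j)$ sum to zero. By Lemma 2(a), the bound $|g|\le\tau^{-1/2}|g|_A$, Lemma 3 and (13), the norm of the difference is at most

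$$
\frac4{\sqrt\tau L}\sum_{j=0}^q\{E\,\Phi_{\lambda_0}(\hat b(y^j))\}^{1/2}\le\frac c{\sqrt\tau L}\sum_{j=1}^qS(y^j).
$$

For (c), let $\hat g=\bar g(\hat b)$ and $g^*=\bar g(b)$. By Jensen's inequality, (10), Cauchy–Schwarz, (13) and Lemma 2(c),

$$
E|\hat g-g^*|_A^2\le c(\varepsilon/\lambda_0)^{1/2}S^2=c\varepsilon^{1/4}S^2 .
$$

Also $|g^*|_A^2\le2S^2$, by (9) and (13). Now

$$
\tilde T(y)-t_y^*(g^*)=\{Z\cdot g^*-W(g^*)\}+W(g^*-\hat g).
$$

By Lemma 2(a) and (b), its norm is at most $c\tau^{-1/2}\varepsilon^{1/8}S$, and $\varepsilon^{1/8}=\rho^{1/16}$. This argument applies both to fixed $y$ and under A3.

For (d), we have $\alpha=f$. Take any $g\in\mathcal H$. By (12) with $b$ in place of $\hat b$, optimality gives $|f-g_\lambda(b)|_A^2\le|f-g|_A^2+\lambda$. Hence

$$
\|t_y^*(g^*)-t_y^*(f)\|=|f-g^*|_D\le\sqrt2\,\{|f-g|_A+\lambda_1^{1/2}\}.
$$

Since $\lambda_1^{1/2}=\rho^{1/16}$, adding the preceding bound completes the proof. ∎

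### B.3 Preliminaries for the Lower Bounds

For $a\in\mathbb R^C$, define the study variable $y^a_k=\pi_ia_i\pi_{k|i}/n_i$, $k\in U_i$. Then $\hat t_i=t_i=\pi_ia_i$ for every subsample, and $S(y^a)=|a|$.

Fix a procedure $T$ with finite defect $\delta$ and finite regret $R=R(T,\mathcal F)$. Put

$$
\Omega(a)=T(y^a)-\sum_iI_ia_i .
$$

The map $\Omega$ is scale equivariant, and $\Omega(a)$ depends on $a$ only through $(a_i)_{i\in s}$. Below, random vectors in $\mathbb R^C$ are independent of the samples and the randomization, and $e$ is a standard normal vector. Applying (2) conditionally gives

$$
\|\Omega(Y+Y')-\Omega(Y)-\Omega(Y')\|\le\delta\{(E|Y|^2)^{1/2}+(E|Y'|^2)^{1/2}\}. \tag{14}
$$

For $f\in\mathcal F$, we also have

$$
\|\Omega(f+e)+Z\cdot f\|\le R,\qquad\|\Omega(e)\|\le R+\sqrt2\,\delta . \tag{15}
$$

The first bound holds because $y^{f+e}$ satisfies A3. For the second, apply (14) to $2e=(f+e)-(f-e)$, and use the first bound for both $e$ and $-e$.

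The lower bounds use the regret of $T$ only through (15). To verify the remark in Section 1.1, let $T$ be design-unbiased, $y=y^{f+e}$ and $X=T(y)-t_y^*(f)$. Then $t_y^*(f)-t_y=Z\cdot e$, and

$$
E[XZ_ie_i]=(1-\pi_i)E[Xe_i]-E[X(1-I_i)e_i]=0 .
$$

The first term vanishes because $X$ has design mean zero, and the second because $X(1-I_i)$ does not depend on $e_i$. So $E[X^2]$ is exactly the excess anticipated variance.

**Lemma 4** *Let $Y_1,\dots,Y_n$ be independent and symmetrically distributed, with $n$ a power of two and $\sigma^2=\sum_jE|Y_j|^2<\infty$. Then*

$$
\Big\|\Omega\Big(\sum_jY_j\Big)-\sum_j\Omega(Y_j)\Big\|\le\sqrt2\,\delta\sigma\log_2n .
$$

*Proof.* We use induction, the case $n=1$ being trivial. Split the vectors into two halves, with differences $X_1,X_2$ of the form on the left and sizes $\sigma_1,\sigma_2$. Changing the sign of every vector in the first half preserves the joint law, changes the sign of $X_1$ and leaves $X_2$ fixed. Hence $E[X_1X_2]=0$, and by induction

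$$
\|X_1+X_2\|\le\sqrt2\,\delta\sigma(\log_2n-1).
$$

By (14), combining the two half-sums adds at most $\delta(\sigma_1+\sigma_2)\le\sqrt2\,\delta\sigma$. ∎

Finally, for a random variable $X$, define $\chi(X)\in\mathbb R^C$ by $\chi(X)_j=\operatorname{Cov}(I_j,X)/\pi_j$, where the covariance is over the samples and the randomization only. Then $\langle\chi(X),h\rangle=\operatorname{Cov}(Z\cdot h,X)/m$. Under A2 we have $D\preceq2\,\mathrm{Id}$, so Cauchy–Schwarz gives $E|\chi(X)|^2\le2\|X\|^2$. Also $\chi(Z\cdot h)=Dh$. Thus the nonrandom map $\psi(a)=-\chi(\Omega(a))$ satisfies

$$
E|\psi(Y)-DY'|^2\le2\,\|\Omega(Y)+Z\cdot Y'\|^2 . \tag{16}
$$

### B.4 Proof of Theorem 2

We must show that $R_0(\mathcal F)\le R+20\,\delta\log_2m+5/m$. Since $|Z\cdot f|\le2m$, the HT estimator has regret at most $2\sqrt m$. We may therefore assume $R\le2\sqrt m$.

*Step 1: weights and priors.* Let $u=u(s)$ be supported on $s$, and consider the weighting estimator $\hat t_y+\sum_{i\in s}u_i\hat a_i$. By A3, its squared regret is at most

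$$
\frac1m\sup_{f\in\mathcal F}E\big[(u\cdot f+Z\cdot f)^2+\|u\|_2^2\big].
$$

For a finitely supported probability measure $\nu$ on $\mathcal F$, let

$$
\Lambda(\nu)=E\min_{u\in\mathbb R^s}\Big\{\int(u\cdot f+Z\cdot f)^2d\nu(f)+\|u\|_2^2\Big\}.
$$

Comparison with $u=0$ shows that the minimizer has $\|u\|_2\le2m$. The maps $s\mapsto u(s)$ obeying this bound form a compact convex set. The expected criterion is convex and continuous on this set, and affine in $\nu$. The minimax theorem (Fan, 1953) therefore allows the minimum over $u$ and the supremum over $\nu$ to be exchanged. This gives $mR_0(\mathcal F)^2\le\sup_\nu\Lambda(\nu)$.

*Step 2: priors with polynomially many atoms suffice.* Let $n$ be the power of two in $[m^8,2m^8)$, and let $\nu_n$ be the empirical measure of $n$ independent draws from $\nu$. For fixed $s$, put $v(f)=((f_i)_{i\in s},\,Z\cdot f/m)$. Then

$$
u\cdot f+Z\cdot f=(u,m)\cdot v(f),\qquad\|v(f)\|_2^2\le3m,\qquad\|(u,m)\|_2^2\le5m^2 .
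$$

The second-moment matrices of $v$ under $\nu_n$ and $\nu$ differ by at most $3m/\sqrt n$ in expected Frobenius norm. Hence $\Lambda(\nu)\le E\Lambda(\nu_n)+15m^3/\sqrt n$. It follows that

$$
R_0(\mathcal F)\le\sup\{\Lambda(\nu_n)/m\}^{1/2}+4/m, \tag{17}
$$

where the supremum is over the empirical measures $\nu_n$ of all lists $f^1,\dots,f^n\in\mathcal F$.

*Step 3: a Gaussian combination.* Fix such a list. Take independent standard normal scalars $\gamma_j$ and vectors $e^j$, and put

$$
X=n^{-1/2}\sum_j\gamma_jf^j,\qquad Y_j=n^{-1/2}\gamma_j(f^j+e^j).
$$

The $Y_j$ are independent and symmetric, with $\sum_jE|Y_j|^2\le2$. By scale equivariance,

$$
\sum_j\Omega(Y_j)+Z\cdot X=n^{-1/2}\sum_j\gamma_j\{\Omega(f^j+e^j)+Z\cdot f^j\}.
$$

The terms on the right are orthogonal, so by (15) the sum has norm at most $R$.

Write $\sum_jY_j=X+\kappa e$, where $\kappa^2=n^{-1}\sum_j\gamma_j^2$ and $e$ is standard normal and independent of the $\gamma_j$. Lemma 4 gives

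$$
\|\Omega(X+\kappa e)+Z\cdot X\|\le R+2\delta\log_2n .
$$

We have $E(1-\kappa)^2\le E(1-\kappa^2)^2=2/n$. Applying (14) and (15) to $X+e=(X+\kappa e)+(1-\kappa)e$ yields

$$
\begin{aligned}
\|\Omega(X+e)+Z\cdot X\|&\le R+2\delta\log_2n+\sqrt2\,\delta+(2/n)^{1/2}\{R+(1+\sqrt2)\delta\}\\
&\le R+20\,\delta\log_2m+1/m .
\end{aligned}\tag{18}
$$

The second line uses $m\ge2$, $m^8\le n<2m^8$ and $R\le2\sqrt m$.

*Step 4: the best Gaussian predictor is linear.* Condition on the samples and the randomization. Then $\Omega(X+e)$ is a function of $(X_i+e_i)_{i\in s}$. This vector and $Z\cdot X$ are jointly normal with mean zero, so the best predictor of $-Z\cdot X$ has the form $u\cdot(X+e)$ with $u\in\mathbb R^s$. Its mean squared error is

$$
\int(u\cdot f+Z\cdot f)^2d\nu_n(f)+\|u\|_2^2 .
$$

Hence $\Lambda(\nu_n)/m\le\|\Omega(X+e)+Z\cdot X\|^2$. Combining this with (17) and (18) proves the theorem. ∎

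*Proof of Corollary 1.* The lower bounds follow from Theorem 2. For large $m$, Theorem 1 with $\tau=1$ gives a design-unbiased $\tilde T$ with regret $o(1)$ and defect at most $\bar\delta=c/(\gamma\log m)$.

For any weighting estimator $T_0$, put $w=\min(1,\delta/\bar\delta)$. The procedure $(1-w)T_0+w\tilde T$ has defect at most $\delta$ and regret at most $(1-w)R(T_0,\mathcal F)+R(\tilde T,\mathcal F)$. Taking the infimum over $T_0$ gives the upper bound. ∎

### B.5 Proof of Theorem 3

Let $b\le M/2$ be the largest power of two with $(M/b)2^b\le K$. It exists because $K\ge2M$. Put $r=M/b$ and $x=m/\log K\ge4$.

We first check that $r\le x^3$. Since $\log K\le m/4$, we have $b<M/2$, and maximality gives $\log_2K<2b+\log_2M$. If $K\ge M^2$, then $\log_2K<4b$, so $r\le8x\le x^3$. If $K<M^2$, then $x>M/(4\log M)\ge M^{1/3}$, so $r\le M\le x^3$.

Identify $C$ with $\{1,\dots,b\}\times\{1,\dots,r\}$, and let $h^1,\dots,h^r$ be the rows of a Hadamard matrix of order $r$. Take

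$$
\mathcal F=\{v\otimes h^l:\ v\in\{-1,1\}^b,\ 1\le l\le r\},
$$

which has at most $K$ members.

We may assume that $R$ and $\delta$ are finite. Draw independent uniform sign vectors $v^l$ and standard normal vectors $e^l$. Put

$$
f^l=v^l\otimes h^l,\qquad X=r^{-1/2}\sum_lf^l,\qquad e=r^{-1/2}\sum_le^l .
$$

Given the samples and the randomization, the variables $\Omega(f^l+e^l)+Z\cdot f^l$ are independent and symmetric, so they are orthogonal. By (15) and Lemma 4 with $Y_l=r^{-1/2}(f^l+e^l)$,

$$
\|\Omega(X+e)+Z\cdot X\|\le\zeta:=R+2\delta\log_2r .
$$

For this design, $|X|^2=M^{-1}\sum_iX_i^2$ and $DX=d(X-\bar X\mathbf 1)$, where $d\ge1/2$ and $\bar X$ is the coordinate mean. The vector $X$ is an orthogonal transformation of $M$ independent signs, so $E\bar X^2=1/M$. By (16),

$$
\{E|d^{-1}\psi(X+e)-X|^2\}^{1/2}\le2\sqrt2\,\zeta+M^{-1/2}.
$$

Undo the orthogonal transformation. The left side becomes the root mean square error for estimating $M$ independent signs, each observed with independent $N(0,1)$ noise. Any estimator gets each sign wrong with probability at least $\Pr\{N(0,1)>1\}>0.158$, and then incurs squared error at least one. So the left side exceeds $0.39$.

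Since $M\ge128$, it follows that $\zeta\ge1/10$. The bound $r\le x^3$ completes the proof. ∎

### B.6 Proof of Theorem 4

That (ii) implies (i) is trivial.

Assume (iii), with $k\ge2$ without loss of generality. Choose $K=2^k$ candidates from $\mathcal F$, with repetition allowed, such that every $f\in\mathcal F$ has a candidate $g$ with $|f-g|_D\le e_k(\mathcal F)+1/m$. Then $\rho\to0$. Take $\tau=1/\log(1/\rho)$. By Theorem 1(b), the defect is at most $c\{\log(1/\rho)\}^{-1/2}\to0$. Since $|f-g|_A^2\le4\tau+|f-g|_D^2$, Theorem 1(d) shows that the regret tends to zero. This proves (ii).

Assume (i). For large $m$, choose $\zeta\in(0,1]$ with $\zeta\ge R+3\delta$ and $\zeta\to0$, and put $B=\zeta^{-1/2}$. Near additivity forces the procedure to remain accurate when the noise is multiplied by $B$. Indeed, applying (14) and (15) to $f+Be=(f+e)+(B-1)e$ gives

$$
\|\Omega(f+Be)+Z\cdot f\|\le B(R+3\delta)\le\sqrt\zeta .
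$$

By (16), $E|\psi(f+Be)-Df|^2\le2\zeta$ for every $f\in\mathcal F$.

Let $\mathcal F_0\subset\mathcal F$ be a maximal set with $|Df-Dg|>4\sqrt\zeta$ for distinct members. It is finite because $\mathcal F$ is bounded. Draw $f$ uniformly from $\mathcal F_0$, observe $f+Be$, and select the member $g$ for which $Dg$ is nearest to $\psi(f+Be)$. By Markov's inequality, this selection is correct with probability at least $1/2$.

The mutual information between $f$ and $f+Be$ is at most $\max_f\|f\|_2^2/(2B^2)\le M\zeta/2$. Fano's inequality therefore gives

$$
\log\#\mathcal F_0\le M\zeta+2\log2=o(m).
$$

By maximality, every $f\in\mathcal F$ has a $g\in\mathcal F_0$ with $|D(f-g)|\le4\sqrt\zeta$. Then

$$
|f-g|_D^2\le|f-g|\,|D(f-g)|\le8\sqrt\zeta\to0,
$$

which proves (iii). ∎

### B.7 Proof of Proposition 1

For a weighting estimator, $\Omega(a)=u\cdot a$, where $u$ is random and $u_i=0$ when $I_i=0$. By (15), $\|u\cdot f+Z\cdot f\|\le R$ for $f\in\mathcal F$, and $E\|u\|_2^2\le mR^2$. Define

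$$
\bar u_i=E[u_i\mid I_i=1],\qquad h^i_j=\pi_j^{-1}\operatorname{Cov}(u_i,I_j\mid I_i=1),\qquad Hf=\sum_i\pi_if_ih^i .
$$

Since $\operatorname{Cov}(I_j,u_i)=\pi_i\pi_jh^i_j+\bar u_i\operatorname{Cov}(I_i,I_j)$, we have

$$
\chi(u\cdot f+Z\cdot f)=Hf+D(\bar uf)+Df,
$$

where $\bar uf$ is the coordinatewise product. As $|\bar uf|\le R$, it follows that $|Df+Hf|\le(2+\sqrt2)R$.

Put $G_i=\sum_j\pi_j(h^i_j)^2=\operatorname{Cov}(u_i,I\cdot h^i\mid I_i=1)$. We have $h^i_i=0$, and A2 gives $\Pr\{I_j=1\mid I_i=1\}\le\pi_j$ for $j\ne i$. By (7), $\operatorname{Var}(I\cdot h^i\mid I_i=1)\le2G_i$. Cauchy–Schwarz then gives $G_i\le2\operatorname{Var}(u_i\mid I_i=1)$.

The squared Hilbert–Schmidt norm of $H$ is thus $\sum_i\pi_iG_i\le2mR^2$. By orthonormality, some $l$ has $|Hf^l|^2\le2mR^2/K$. For this $l$, $|Df^l|\le R\{4+(2m/K)^{1/2}\}$. ∎
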